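\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SYS}{\operatorname{SYS}}
\newcommand{\GAP}{\operatorname{GAP}}

\title{\bf How rare are pathological semidefinite programs?\\ Exact dimension counts based on elementary reformulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Pataki showed that row operations and rotations bring a semidefinite system
\begin{equation}\label{p}\tag{P}
A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X\succeq 0
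\end{equation}
into an echelon form that exhibits its infeasibility, or the maximum rank of its solutions. If each block of this form is made as large as possible, the block sizes are invariants, which we call the scheme of the system. For systems with linearly independent equations, we determine which schemes occur. We prove that each singular scheme defines an irreducible family, give an explicit formula for its dimension, and generate a dense subset of it by linear algebra.

It follows that singularity degree $d$ imposes at least $1,2,5,10,18,30,\ldots\sim d^3/8$ conditions on the data, and each of these bounds is attained. For $d\ge4$ and all problem sizes where it occurs, it imposes $\Theta(d^2(d+\sqrt m))$ conditions. Weak infeasibility, where it occurs, imposes exactly two. For linearly independent $A_i$ of order $n$, we also find the exact codimension of the semidefinite programs with a finite positive duality gap. Whenever such programs exist, it is of order $n+\min\{m,\,n(n+1)/2-m\}$.
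\end{abstract}

\section{Introduction. The dimension formula and its proof}

A semidefinite program (SDP) can be infeasible without a Farkas certificate, it can need many rounds of facial reduction, and it can have a positive duality gap. Each of these pathologies is confined to a set of data of measure zero. To compare them we need a finer measure, and the natural one is codimension: the number of independent coincidences that the data must satisfy.

In \eqref{p} the $A_i$ and $X$ are symmetric of order $n$, the product $\bullet$ is the trace inner product, and $X\succeq0$ means that $X$ is positive semidefinite (psd). As a first instance, let $n=3$ and consider
\begin{equation}\label{ex}
x_{11}=0,\qquad x_{22}+2x_{13}=0,\qquad x_{33}=1,\qquad X\succeq0 .
\end{equation}
The first equation forces the first row of $X$ to vanish. The second equation then does the same to the second row.

Liu and Pataki \cite{LP15} proved that such a structure can always be uncovered by an \emph{elementary reformulation}: invertible row operations on the equations, and a \emph{rotation} $A_i\mapsto V^TA_iV$ with $V$ invertible. Precisely, one can arrange that for $i=1,\dots,k$ the $i$th equation has right hand side zero, and that its matrix becomes $I_{r_i}\oplus0$, with $r_i>0$, once the first $r_1+\dots+r_{i-1}$ rows and columns are deleted. Moreover:
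\begin{itemize}
\item If \eqref{p} is feasible, it has a solution of rank $n-r_1-\dots-r_k$. The least such $k$ is its \emph{singularity degree}.
\item If \eqref{p} is infeasible, equation $k+1$ has the same shape, with $r_{k+1}\ge0$ and right hand side $-1$. We call the least such $k$ its \emph{infeasibility index}. The system is \emph{weakly infeasible} when this index is positive.
\end{itemize}

They observed that finitely many ``schemes'' therefore generate all systems. However, a system can come from many schemes, and its echelon form may be longer than necessary. If we add the equation $x_{13}=0$ to \eqref{ex}, the echelon form stays in place, but the singularity degree drops from two to one. If we add $x_{23}=0$ instead, it remains two. The reason is that the indefinite matrix
\[
\begin{pmatrix}0&0&-1\\0&2&0\\-1&0&0\end{pmatrix}
\]
stays orthogonal to all the $A_i$, and rules out a shortcut.

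Our goal is to find, for every scheme, the dimension of the set of systems that really have it. The key is that matrices like the last one always exist. They form a second echelon sequence, running in the opposite direction, and the two sequences account for all the conditions on the data.

We treat feasible and infeasible systems together by homogenizing. Let $\cS$ be the space of symmetric block diagonal matrices with fixed block sizes, let $M=\dim\cS$, and consider
\begin{equation}\label{h}\tag{H}
B_j\bullet X=0\ \ (j=1,\dots,m),\qquad X\in\cS,\quad X\succeq0 .
\end{equation}
Rotations of \eqref{h} are block diagonal. We always assume that \emph{the $B_j\in\cS$ are linearly independent}, and write $L$ for their span. System \eqref{p} corresponds to $B_j=A_j\oplus(-b_j)$ and the variable $X\oplus x_0$. We give the extra row the index $0$.

\begin{Definition}\label{def:scheme}
Let $U_1$ be the whole space of column vectors, and
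\[
U_{i+1}=\{\,u\in U_i:\ u^TYu=0\text{ for every }Y\in L\text{ that is psd on }U_i\,\}.
\]
Let $d\ge0$ be the least integer with $U_{d+2}=U_{d+1}$. We call $U_1\supset\dots\supset U_{d+1}$ the \emph{flag} of \eqref{h}. After a rotation, $U_i$ is the coordinate subspace indexed by
\[
J_i=I_i\cup\dots\cup I_{d+1},
\]
where $\sigma=(I_1,\dots,I_{d+1})$ partitions the indices. We then say that $L$ is in \emph{canonical position}. The partition $\sigma$, up to permutations within the diagonal blocks, is the \emph{scheme} of \eqref{h}.
\end{Definition}

If $d=0$, then $L^\perp$ contains a positive definite (pd) matrix. If $I_{d+1}=\emptyset$, then $L$ does. Both are open conditions. We call all other schemes \emph{singular}, and denote by $\SYS(\sigma,m)\subseteq\cS^m$ the set of data with scheme $\sigma$.

A \emph{position} is an unordered pair of indices, possibly equal, from the same diagonal block. A singular scheme splits the $M$ positions into the \emph{regions}
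\[
D_i=I_i\times I_i,\qquad E_i=I_i\times I_{i+1},\qquad F_i=I_i\times J_{i+2},
\]
which we order as
\begin{equation}\label{order}
D_1,E_1,F_1,\ D_2,E_2,F_2,\ \dots,\ D_{d-1},E_{d-1},F_{d-1},\ D_d,E_d,\ D_{d+1}.
\end{equation}

\begin{Definition}\label{def:price}
Reserve one position in each of $D_1,\dots,D_{d+1}$ and $F_1,\dots,F_{d-1}$. List the remaining $M-2d$ \emph{free} positions in the order \eqref{order}, and call the last $m-d$ of them \emph{pivots}. The \emph{price} of a free position is
\[
\begin{array}{l|ccc}
&\text{in }D_i&\text{in }E_i&\text{in }F_i\\ \hline
\text{nonpivot}&i-1&i-1&i-1\\
\text{pivot}&d-i+1&d-i&d-i-1
\end{array}
\]
\end{Definition}

\begin{Theorem}\label{main}
Let $\sigma$ be a partition of the indices into $d+1\ge2$ nonempty sets.
\begin{enumerate}
\item[(1)] $\SYS(\sigma,m)$ is nonempty if and only if $F_1,\dots,F_{d-1}$ are nonempty and $d\le m\le M-d$.
\end{enumerate}
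When it is nonempty, the following hold.
\begin{enumerate}
\item[(2)] Its Zariski closure is irreducible. The algorithm in Figure \ref{fig} generates a subset of it that is dense in the Euclidean topology.
\item[(3)] Its codimension in $\cS^m$ is
\[
\gamma(\sigma,m)=1+\binom d2+\text{the total price of the free positions}.
\]
\end{enumerate}
\end{Theorem}

We start with the simple half of the argument, which shows how two sequences certify a scheme. We write $Z[I]$ for the principal submatrix of $Z$ indexed by $I$. The two shapes we need are, for $i=1,\dots,d$,
\begin{align}
&Y_i\text{ vanishes on all regions after }D_i, && Y_i[I_i]\succ0,\label{Y}\\
&X_i\text{ vanishes on }E_i\text{ and all earlier regions}, && X_i[I_{i+1}]\succ0.\label{X}
\end{align}
Shape \eqref{Y} is the echelon form of \cite{LP15}.

\begin{Lemma}\label{cert}
If $Y_1,\dots,Y_d\in L$ satisfy \eqref{Y} and $X_1,\dots,X_d\in L^\perp$ satisfy \eqref{X}, then $L$ is in canonical position with scheme $\sigma$.
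\end{Lemma}

\begin{proof}
Suppose $i\le d$ and $U_i=\R^{J_i}$. Let $Y\in L$ with $Y[J_i]\succeq0$. We show, for $j=d,d-1,\dots,i$ in turn, that the rows of $Y[J_i]$ indexed by $I_{j+1}$ vanish.

The matrix $X_j$ is supported on $J_i\times J_i$, and each of its nonzero entries outside $D_{j+1}$ lies in a row or column already treated. Hence
\[
0=Y\bullet X_j=Y[I_{j+1}]\bullet X_j[I_{j+1}].
\]
This gives $Y[I_{j+1}]=0$, and the corresponding rows vanish because $Y[J_i]$ is psd.

Thus $U_{i+1}\supseteq\R^{J_{i+1}}$, and $Y_i$ gives the reverse inclusion. Finally, $X_d$ shows that $U_{d+2}=U_{d+1}$.
\end{proof}

We now turn to earlier work. Facial reduction is due to Borwein and Wolkowicz \cite{BW81}. Sturm \cite{Sturm} introduced the singularity degree, and showed that it controls error bounds. It is known that steps of maximum rank, as in Definition \ref{def:scheme}, give a shortest facial reduction; see \cite{SWW}. For sharp worst case bounds on the singularity degree of some structured relaxations, see Hu \cite{Hu}.

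Generic SDPs are well behaved by the results of Alizadeh, Haeberly, and Overton \cite{AHO}, Pataki and Tun\c{c}el \cite{PTun}, and D\"ur, Jargalsaikhan, and Still \cite{DJS}. Their optimal ranks obey the Pataki inequalities \cite{AHO,Pat98}, whose algebraic geometry was developed by Nie, Ranestad, and Sturmfels \cite{NRS}. The closest result to ours is due to Jiang and Sturmfels \cite{JS}. They proved that the linear maps under which the psd cone has a nonclosed image have a hypersurface as their Zariski closure, and they identified its components. These works describe generic data and their first degeneration. Theorem \ref{main} covers facial reduction of any length.

Pairs of mutually orthogonal sequences were used by Liu and Pataki \cite{LP18} and by Pataki and Touzov \cite{PTou} to certify and generate weakly infeasible SDPs; see also \cite{LMT}. Our algorithm borrows their idea of choosing one sequence and solving linear equations for the other. The new ingredient is the support condition in \eqref{X}, which certifies that every step has maximum rank. Pataki gave generators for SDPs that fail strict complementarity \cite{Pat26}, and normal forms for positive duality gaps, which are complete when $m=2$ \cite{Pat18}. Our counting tool is the classical dimension formula for Schubert cells \cite{Fulton}.

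The rest of this section proves Theorem \ref{main}. In Section \ref{sec:sd} we minimize $\gamma$ over the schemes of a given length. In Section \ref{sec:gap} we treat duality gaps.

We write $t(r)=r(r+1)/2$ and $N=t(n)$, so $M=N+1$ for \eqref{p}. The diagonal matrix with ones on $I$ and zeros elsewhere is $\Id_I$. We use the standard alternative: a subspace of $\cS$ contains no nonzero psd matrix if and only if its orthogonal complement contains a pd matrix.

All sets whose dimension we take are semialgebraic. If the fibers of a surjective semialgebraic map have dimension $e$ (at most $e$), then the dimension of its domain exceeds that of its image by $e$ (at most $e$); this follows from \cite[Theorem 9.3.2]{BCR}. In particular, we may compute codimensions in the Grassmannian of subspaces $L$ instead of in $\cS^m$.

We first record how the scheme relates to \eqref{p}.

\begin{Lemma}\label{dict}
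System \eqref{p} is feasible if and only if $0\in I_{d+1}$. In that case its singularity degree is $d$. Otherwise $0\in I_{k+1}$, where $k$ is its infeasibility index.
\end{Lemma}

\begin{proof}
A sum of finitely many of the matrices $Y$ in Definition \ref{def:scheme} has null space exactly $U_{i+1}$ in $U_i$. So in canonical position $L$ contains $Y_1,\dots,Y_d$ as in \eqref{Y}. All solutions of \eqref{h} are then supported on $D_{d+1}$. By the alternative, one of them is pd there, unless $I_{d+1}$ is empty. This proves the first claim.

The $Y_i$ are linearly independent. After a further rotation that turns their pd blocks into identities, they give an echelon form of the stated length. Any other echelon form defines subspaces $U'_1\supset U'_2\supset\cdots$, where its $i$th matrix is psd on $U_i'$ with null space $U'_{i+1}$. If $U_i\subseteq U'_i$, that matrix is psd on $U_i$, so $U_{i+1}\subseteq U'_{i+1}$. Hence no echelon form is shorter.
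\end{proof}

The next lemma is almost a converse of Lemma \ref{cert}.

\begin{Lemma}\label{wit}
Let $L$ be in canonical position with a singular scheme. Then there are $Y_i\in L$ satisfying \eqref{Y}, and $X_i\in L^\perp$ satisfying \eqref{X}, except that for $i<d$ the block $X_i[I_{i+1}]$ need only be psd and nonzero. For $i<d$, the matrix $X_i$ is nonzero on $F_i$.
\end{Lemma}

\begin{proof}
We found the $Y_i$ and $X_d$ in the last proof. Let $i<d$, and let $\mathcal T$ be the space of matrices that vanish on $E_i$ and all earlier regions.

Suppose no $X\in L^\perp\cap\mathcal T$ has a nonzero psd block $X[I_{i+1}]$. By the alternative, there is a matrix $Z$, supported on $D_{i+1}$ and pd there, with
\[
Z\in(L^\perp\cap\mathcal T)^\perp=L+\mathcal T^\perp .
\]
So some $Y\in L$ agrees with $Z$ on $F_i$ and all later regions. In blocks indexed by $I_i$, $I_{i+1}$, $J_{i+2}$ we have
\[
(Y+\theta Y_i)[J_i]=\begin{pmatrix}\times+\theta Y_i[I_i]&\times&0\\ \times&Z[I_{i+1}]&0\\0&0&0\end{pmatrix},
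\]
where the $\times$ blocks do not depend on $\theta$. For large $\theta$ this matrix is psd, which contradicts $U_{i+1}=\R^{J_{i+1}}$. Thus $X_i$ exists.

If $X_i$ vanished on $F_i$, we would get the contradiction $0=Y_{i+1}\bullet X_i=Y_{i+1}[I_{i+1}]\bullet X_i[I_{i+1}]>0$.
\end{proof}

For a matrix $X_i$ with the support in \eqref{X}, let $\hat X_i$ be its part on $F_i$ if $i<d$, and let $\hat X_d=X_d$.

\begin{figure}[ht]
\centering
\framebox{\parbox{0.92\textwidth}{
{\sc Generating systems with scheme $\sigma$}\\[4pt]
{\bf Step 1:} Choose $X_1,\dots,X_d$ as in \eqref{X}, with every $\hat X_i\ne0$.\\[3pt]
{\bf Step 2:} Choose $B_1,\dots,B_d$ of the shape \eqref{Y}, and arbitrary $B_{d+1},\dots,B_m\in\cS$.\\[3pt]
{\bf Step 3:} For each $j$, and for $i=\min\{j-1,d\},\dots,1$ in decreasing order, set
\[
B_j:=B_j-\frac{B_j\bullet X_i}{\hat X_i\bullet\hat X_i}\,\hat X_i .
\]
{\bf Step 4:} If the $B_j$ are linearly independent, output any elementary reformulation of them.
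}}
\caption{The algorithm of Theorem \ref{main}}\label{fig}
\end{figure}

\begin{proof}[Proof of (1) and (2) in Theorem \ref{main}]
The $Y_i$ in Lemma \ref{wit} are linearly independent, and so are the $X_i$. Hence the conditions in (1) are necessary.

Assume they hold. Since $\hat X_l\bullet X_i=0$ for $l<i$, Step 3 makes $B_j$ orthogonal to every $X_i$ with $i<j$. For $j\le d$ it changes $B_j$ only on $F_1,\dots,F_{j-1}$. So $B_j$ keeps the shape \eqref{Y}, and its support is disjoint from that of $X_i$ for $i\ge j$. By Lemma \ref{cert}, every output has scheme $\sigma$.

Outputs exist. Indeed, the corrected $B_1,\dots,B_d$ are independent, and we can extend them to $m$ independent matrices in $\{X_1,\dots,X_d\}^\perp$, which has dimension $M-d$. This proves (1).

Now take any system with scheme $\sigma$. Reformulate it so that it is in canonical position and begins with the $Y_i$ of Lemma \ref{wit}. Use these data in Step 2, use $X_i+\epsilon\,\Id_{I_{i+1}}$ with $\epsilon>0$ in Step 1, and undo the reformulation in Step 4. Step 3 is continuous in $\epsilon$, and at $\epsilon=0$ it changes nothing. So the outputs converge to the given system as $\epsilon\to0$.

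Finally, the outputs are the image of a nonempty open subset of a Euclidean space under a rational map. The Zariski closure of such an image is irreducible, and by density it equals that of $\SYS(\sigma,m)$.
\end{proof}

For (3) we need a lemma from linear algebra. Split the positions into any ordered regions $R_1,\dots,R_\ell$. Let $\cS_s$ be the space of matrices supported on $R_1\cup\dots\cup R_s$. Let $W_s$ be the space of $R_s$-parts of the matrices in $L\cap\cS_s$, and let $W_s^\perp$ be its orthogonal complement among the matrices supported on $R_s$. Put
\[
\kappa_s=\dim W_s,\qquad\lambda_s=|R_s|-\kappa_s .
\]
We call $\kappa$ the \emph{profile} of $L$. Its entries sum to $m$.

\begin{Lemma}\label{schubert}
\begin{enumerate}
\item[(1)] $W_s^\perp$ consists of the $R_s$-parts of the matrices in $L^\perp$ that vanish before $R_s$.
\item[(2)] The subspaces with profile $\kappa$ form a manifold $\Omega_\kappa$ of codimension $\sum_{s<s'}\kappa_s\lambda_{s'}$ in the Grassmannian. On it, the spaces $L\cap\cS_s$, $L^\perp\cap\cS_s^\perp$ and $W_s$ vary continuously.
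\end{enumerate}
\end{Lemma}

\begin{proof}
Part (1) follows from $(L\cap\cS_s)^\perp=L^\perp+\cS_s^\perp$.

For (2), suppose $L\cap\cS_{s-1}$ is given. Choosing $L\cap\cS_s$ is the same as choosing $W_s$ and a linear map from $W_s$ to $\cS_{s-1}/(L\cap\cS_{s-1})$. This takes $\kappa_s(\lambda_1+\dots+\lambda_s)$ parameters. Subtracting their total from the dimension $(\sum_s\kappa_s)(\sum_s\lambda_s)$ of the Grassmannian gives the codimension. The listed spaces are kernels or images of linear maps of constant rank, so they vary continuously.
\end{proof}

\begin{proof}[Proof of (3) in Theorem \ref{main}]
We use the regions \eqref{order}. Call a profile \emph{admissible} if $\kappa\ge1$ on $D_1,\dots,D_d$, and $\lambda\ge1$ on $F_1,\dots,F_{d-1},D_{d+1}$. Let $\Sigma_0$ be the set of subspaces in canonical position with scheme $\sigma$. By Lemmas \ref{wit} and \ref{schubert}(1), each member of $\Sigma_0$ has an admissible profile.

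We claim that for each admissible $\kappa$, the set $\Sigma_0$ contains a nonempty open subset of $\Omega_\kappa$. By Lemma \ref{schubert}(2), the hypothesis of Lemma \ref{cert} is an open condition on $\Omega_\kappa$. So we only need one subspace that satisfies it.

For $i<d$ choose $Z_i$ supported on $F_i$, with $Z_i\bullet Z_i=1$. In each region choose a subspace of the dimension prescribed by $\kappa$, so that
\begin{itemize}
\item the subspace in $D_i$ contains $\Id_{I_i}$, for $i\le d$;
\item the subspace in $F_i$ is orthogonal to $Z_i$, for $i<d$;
\item the subspace in $D_{d+1}$ is orthogonal to $\Id_{I_{d+1}}$.
\end{itemize}
For $1\le i<d$, replace each matrix $W$ in the subspace of $D_{i+1}$ by $W-(\tr W)Z_i$. The sum $L$ of the resulting subspaces has profile $\kappa$, and contains matrices as in \eqref{Y}. It is orthogonal to $X_i=Z_i+\Id_{I_{i+1}}$ for $i<d$, and to $X_d=\Id_{I_{d+1}}$. This proves the claim.

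The flags of shape $\sigma$ form a manifold of dimension $\varphi=\sum_i|E_i|+\sum_i|F_i|$, on which rotations act transitively. A subspace determines its flag, and the subspaces with a given flag form a rotated copy of $\Sigma_0$. Hence
\begin{equation}\label{codim}
\operatorname{codim}\SYS(\sigma,m)=\min_{\kappa\ \mathrm{admissible}}\ \sum_{s<s'}\kappa_s\lambda_{s'}-\varphi .
\end{equation}

To evaluate this, label $\kappa_s$ positions of the $s$th region by $1$ and the rest by $0$. By admissibility, we can give the label $1$ to the reserved positions of $D_1,\dots,D_d$, and the label $0$ to the other reserved positions. The sum in \eqref{codim} counts the pairs made of a $1$ and a $0$ in a later region. There are $\binom{d+1}2$ such pairs with both positions reserved. The number of pairs that a free position forms with reserved ones is
\[
\begin{array}{l|ccc}
&\text{in }D_i&\text{in }E_i&\text{in }F_i\\ \hline
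\text{label }0&i-1&i&i\\
\text{label }1&d-i+1&d-i+1&d-i
\end{array}
\]
Along the order \eqref{order}, the first row is nondecreasing and the second is nonincreasing. So this contribution is smallest when the $m-d$ free labels $1$ come last. That choice also leaves no pairs of two free positions, so it attains the minimum.

Subtracting $\varphi$ lowers the last two columns by one, which gives the prices. It also removes $d-1$ for the reserved positions in the $F_i$. Since $\binom{d+1}2-(d-1)=1+\binom d2$, the formula follows.
\end{proof}

\begin{Example}
System \eqref{ex} has scheme $(\{1\},\{2\},\{3,0\})$, with $d=2$ and $M=7$. Its free positions are $\{1,2\}$, $\{2,3\}$, and one position of $D_3$. Their prices are $0,1,2$ as nonpivots, and $1,0,0$ as pivots. So this scheme occurs exactly for $m=2,3,4,5$, and its codimension is $5,3,2,3$, respectively.
\end{Example}

\section{The codimension of a given singularity degree}\label{sec:sd}

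For $d\ge1$ define
\[
c(d)=1+\binom d2+\Bigl\lfloor\frac{(d-1)^2}4\Bigr\rfloor+\frac{d-2}2\Bigl\lfloor\frac{(d-2)^2}4\Bigr\rfloor .
\]
Its first values are $1,2,5,10,18,30$, and $c(d)=d^3/8+O(d^2)$.

\begin{Theorem}\label{sd}
Among the systems \eqref{p} with linearly independent equations, the following hold.
\begin{enumerate}
\item[(1)] The feasible systems of singularity degree $d\ge1$ have codimension at least $c(d)$. Equality holds for $n=d+1$ and some $m$.
\item[(2)] For $d\ge2$, such systems exist if and only if $n\ge d+1$ and $d\le m\le N+1-d$. If also $d\ge4$, their codimension lies between two positive absolute constants times $d^2(d+\sqrt m)$.
\item[(3)] Weakly infeasible systems exist if and only if $2\le m\le N-1$, and then have codimension exactly $2$. Those of infeasibility index $k\ge1$ have codimension at least $c(k)$, and at most $c(k+1)$ for some $n$ and $m$.
\end{enumerate}
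\end{Theorem}

In the proof, $r_i$ is the number of indices other than $0$ in $I_i$, and $p=r_{d+1}$. If $d\ge2$, then $p\ge1$, because $F_{d-1}$ is nonempty.

\begin{proof}[Proof of (1)]
The lower bound is clear for $d=1$. For $d\ge2$ all the $r_i$ are positive. So $E_i$ has at least one free position, and $F_i$ has at least $d-i-1$. Charging each its smaller price gives
\begin{equation}\label{lower}
\gamma\ge1+\binom d2+\sum_{i=1}^d\min\{i-1,d-i\}+\sum_{i=1}^{d-1}(d-i-1)\min\{i-1,d-i-1\}=c(d).
\end{equation}
Here we used $\sum_{u=0}^a\min\{u,a-u\}=\lfloor a^2/4\rfloor$, and in the last sum we paired the terms $i$ and $d-i$.

If $r_1=\dots=r_d=p=1$, these counts are exact. The only other free position is in $D_{d+1}$, and its smaller price is $0$. The nonpivot price minus the pivot price equals $2i-d-2$, $2i-d-1$, $2i-d$ on $D_i$, $E_i$, $F_i$, so it is nondecreasing along \eqref{order}. Hence for some $m$ every free position pays its smaller price.
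\end{proof}

\begin{proof}[Proof of (2)]
Existence follows from Theorem \ref{main}(1). Let $d\ge4$, and write $\lesssim$ for an inequality up to an absolute constant.

For the lower bound, take any feasible scheme with this $d$. By (1), $d^3\lesssim\gamma$. Put $j=\lceil d/2\rceil+1$ and $\rho=r_{j+1}+\dots+r_{d+1}$. We make three observations.
\begin{itemize}
\item For $2\le i\le d/2$, the region $F_i$ has at least $\rho-1$ free positions, each of price at least $i-1$. So $d^2\rho\lesssim\gamma$.
\item The region $D_j$ has $t(r_j)-1$ free positions, each of price at least $\lfloor d/2\rfloor$. So $dr_j^2\lesssim\gamma$.
\item Each pivot before $D_j$ has price at least $d-j\ge d/5$. So there are at most $5\gamma/d$ of them.
\end{itemize}
There are $t(r_j+\rho)+1$ positions from $D_j$ on. Therefore $m\le d+5\gamma/d+t(r_j+\rho)+1$, and
\[
d^4m\lesssim d^5+d^3\gamma+\gamma^2\lesssim\gamma^2 .
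\]
Thus $d^2(d+\sqrt m)\lesssim\gamma$.

For the upper bound, take $r_2=\dots=r_d=1$. Let $p$ be the largest integer in $[1,n-d]$ with $t(p)\le m-d$, or let $p=1$ if $m=d$. Put $r_1=n-d-p+1$. Note that $p\lesssim\sqrt m$, and that no price exceeds $d$.

The $t(p)$ free positions of $D_{d+1}$ are pivots of price $0$, unless $m=d$, when there is only one such position. The regions from $D_2$ to $E_d$ have $O(d(d+p))$ positions. In $D_1,E_1,F_1$ only pivots have a positive price. There are at most $p$ of these if $p<n-d$, by the maximality of $p$. If $p=n-d$, there are at most $d+p$, since then $r_1=1$. Hence $\gamma\lesssim d^2(d+p)$.
\end{proof}

\begin{proof}[Proof of (3)]
By Lemma \ref{dict}, weak infeasibility means $0\in I_{k+1}$ with $1\le k<d$. So $d\ge2$, which gives $\gamma\ge2$ and $2\le m\le N-1$.

Take $d=2$, $I_2=\{0\}$, and $1\le p\le n-1$. The free positions lie in $D_1$, $F_1$, $D_3$, where the pairs of nonpivot and pivot prices are $(0,2)$, $(0,0)$, $(2,0)$. Hence $\gamma=2$ exactly when
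\begin{equation}\label{range}
t(p)<m\le t(p)+p(n-p).
\end{equation}
As $p$ varies, these intervals cover $2,\dots,N-1$.

For index $k$, the numbers $r_1,\dots,r_k,p$ are positive. So $|E_i|\ge1$ and $|F_i|\ge k-i$ for $i<k$. Prices do not decrease with $d$, so comparison with \eqref{lower} gives $\gamma\ge c(k)$.

Finally, take $d=k+1$, $r_1=\dots=r_k=p=1$ and $I_{k+1}=\{0\}$. No region has more free positions than were counted in \eqref{lower}. Choosing $m$ as in the proof of (1) gives $\gamma\le c(k+1)$.
\end{proof}

The interval \eqref{range} is the one that indexes the hypersurfaces of \cite{JS}. The value $2$ in part (3) is what their result suggests: one condition on the $A_i$, and one on $b$.

\section{The codimension of positive duality gaps}\label{sec:gap}

In this section the $A_i$ are linearly independent, $L$ is their span, and $\cA(X)=(A_i\bullet X)_{i=1}^m$. Consider the pair
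\[
\inf\,\{\,C\bullet X:\ \cA(X)=b,\ X\succeq0\,\},\qquad
\sup\,\Bigl\{\,b^Ty:\ S=C-\sum_iy_iA_i\succeq0\,\Bigr\}.
\]
If both are feasible, the duality gap is the infimum of $X\bullet S$ over feasible $X$ and $S$. Let $\GAP(n,m)$ be the set of data $(A_1,\dots,A_m,b,C)$ for which both are feasible and the gap is positive.

Let $r,q,p$ be positive integers with sum $n$, and split the indices into sets $I_1,I_2,I_3$ of these sizes. We now use the five regions
\[
R_1=I_1\times I_1,\quad R_2=I_1\times I_2,\quad R_3=(I_1\times I_3)\cup(I_2\times I_2),\quad R_4=I_2\times I_3,\quad R_5=I_3\times I_3 .
\]
Let $\kappa$ be a profile for these regions with sum $m$ and
\begin{equation}\label{gapadm}
\kappa_1\ge1,\qquad\kappa_3\ge1,\qquad\lambda_3\ge1,\qquad\lambda_5\ge1 .
\end{equation}
With $a_+=\max\{a,0\}$, put
\[
g(r,q,p,\kappa)=\sum_{s<s'}\kappa_s\lambda_{s'}-(rq+rp+qp)+\kappa_1+\kappa_2+(\kappa_3-t(q))_++\lambda_4+\lambda_5+(\lambda_3-t(q))_+ .
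\]

\begin{Theorem}\label{gap}
The set $\GAP(n,m)$ is nonempty if and only if $n\ge3$ and $2\le m\le N-2$. In that case:
\begin{enumerate}
\item[(1)] Its codimension is the minimum of $g(r,q,p,\kappa)$ over all the choices above.
\item[(2)] With $\mu=\min\{m,N-m\}$,
\[
\max\Bigl\{\frac{n+5}2,\ \frac{2\mu}7\Bigr\}\ \le\ \operatorname{codim}\GAP(n,m)\ \le\ n+3\mu .
\]
\end{enumerate}
\end{Theorem}

A choice satisfying \eqref{gapadm} exists exactly when $n\ge3$ and $2\le m\le N-2$. So the first sentence will follow from the two halves of the proof of (1).

\begin{proof}[Proof of the lower bound in (1)]
Take data in $\GAP(n,m)$. Neither problem is strictly feasible, so both of the cones
\[
\Bigl\{Y=\sum_iy_iA_i\succeq0:\ b^Ty=0\Bigr\},\qquad\{Z\in L^\perp:\ Z\succeq0,\ C\bullet Z=0\}
\]
are nonzero. Let $Y$ and $Z$ have maximum rank in them. Since $Y\bullet Z=0$, we get a flag $\operatorname{range}Z\subseteq\ker Y$, which is determined by the data.

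Rotate the $A_i$ and $C$ so that $\operatorname{range}Z=\R^{I_3}$ and $\ker Y=\R^{I_2\cup I_3}$. We call this \emph{standard position}. Feasible matrices $X$ are then supported on $I_2\cup I_3$, and feasible matrices $S$ on $I_1\cup I_2$. Thus
\begin{equation}\label{middle}
X\bullet S=X[I_2]\bullet S[I_2],
\end{equation}
and $I_2$ is nonempty.

The matrices $Y$ and $Z$ show that $\kappa_1,\lambda_5\ge1$. Suppose $\kappa_3=0$, and take a feasible $X$ and $\epsilon>0$. By Lemma \ref{schubert}(1), some $\Delta\in L^\perp$ is supported on $I_2\cup I_3$ and has $(X+\Delta)[I_2]=\epsilon I$. Then $X+\Delta+\theta Z$ is feasible for large $\theta$. By \eqref{middle} the gap is zero, a contradiction. The same argument with $S$ and $Y$ shows that $\lambda_3\ge1$. So \eqref{gapadm} holds.

Let $\Phi$ be the space of matrices supported on $I_1\times I_3$, and fix the $A_i$. The vector $b$ lies in the image under $\cA$ of the matrices supported on $I_2\cup I_3$. This image has codimension
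\begin{equation}\label{bcod}
\dim\{Y'\in L:\ Y'[I_2\cup I_3]=0\}=\kappa_1+\kappa_2+\dim(W_3\cap\Phi).
\end{equation}
The matrix $C$ lies in the sum of $L$ and the matrices supported on $I_1\cup I_2$. This sum has codimension
\begin{equation}\label{ccod}
\dim\{X'\in L^\perp:\ X'[I_1\cup I_2]=0\}=\lambda_4+\lambda_5+\dim(W_3^\perp\cap\Phi).
\end{equation}
Since $\Phi$ has codimension $t(q)$ among the matrices supported on $R_3$,
\begin{equation}\label{trans}
\dim(W_3\cap\Phi)\ge(\kappa_3-t(q))_+,\qquad\dim(W_3^\perp\cap\Phi)\ge(\lambda_3-t(q))_+ .
\end{equation}
We add \eqref{bcod} and \eqref{ccod} to the codimension of $\Omega_\kappa$, and subtract the dimension $rq+rp+qp$ of the manifold of flags. The result is at least $g(r,q,p,\kappa)$.
\end{proof}

\begin{proof}[Proof of the upper bound in (1)]
Fix $r,q,p$ and a profile $\kappa$ satisfying \eqref{gapadm}. Choose $Q\in\Phi$ with $Q\bullet Q=q$. The matrices $\Id_{I_2}+Q$ and $\Id_{I_2}-Q$ are orthogonal. Since $\kappa_3,\lambda_3\ge1$, there is a $\kappa_3$-dimensional space $W^0$, supported on $R_3$, that contains the first and is orthogonal to the second.

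Let $\bar X$ be supported on $I_2\cup I_3$, and $\bar S$ on $I_1\cup I_2$. Consider psd matrices $G,H$, supported on $I_2\times I_2$, with
\begin{equation}\label{GH}
G-\bar X[I_2]\in W_3^\perp,\qquad H-\bar S[I_2]\in W_3,
\end{equation}
where submatrices are padded with zeros. We claim that all such $G,H$ satisfy $G\bullet H\ge q/2$, provided $(W_3,\bar X,\bar S)$ is close enough to $(W^0,\Id_{I_2\cup I_3},\Id_{I_1\cup I_2})$.

At that point itself, $G-\Id_{I_2}$ and $H-\Id_{I_2}$ are traceless and orthogonal to each other, so $G\bullet H=q$. Along any sequence of triples tending to that point, $G$ and $H$ stay bounded. Otherwise normalizing would give a nonzero psd limit of trace zero. The claim follows by passing to a convergent subsequence.

Now consider those $L\in\Omega_\kappa$ for which $W_1$ and $W_5^\perp$ contain matrices that are pd on their blocks, $W_3$ is close to $W^0$, and \eqref{trans} holds with equality. They form an open set. It is nonempty, since equality in \eqref{trans} holds for generic $W_3$, and we may take $L=W_1\oplus\dots\oplus W_5$.

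For any basis of such an $L$, let $b=\cA(\bar X)$ and $C\in\bar S+L$, with $\bar X,\bar S$ as in the claim. These pairs $(b,C)$ fill an open subset of the product of the two subspaces measured in \eqref{bcod} and \eqref{ccod}.

Both problems are feasible. The matrices in $W_1$ and $W_5^\perp$ can serve as $Y$ and $Z$, and they have maximum rank because $\bar X$ and $\bar S$ are pd on their supports. So the data are in standard position. For feasible $X$ and $S$, the blocks $G=X[I_2]$ and $H=S[I_2]$ satisfy \eqref{GH}. By \eqref{middle}, the gap is at least $q/2$.

As the data determine their flag, r otating them adds exactly $rq+rp+qp$ dimensions. We obtain a subset of $\GAP(n,m)$ of codimension $g(r,q,p,\kappa)$.
\end{proof}

\begin{proof}[Proof of (2)]
We have $\kappa_3+\lambda_3=t(q)+rp$, so
\[
h:=t(q)+(\kappa_3-t(q))_++(\lambda_3-t(q))_+=\max\{t(q),\,\kappa_3,\,\lambda_3,\,rp\}.
\]
Using also $\kappa_2+\lambda_2=rq$ and $\kappa_4+\lambda_4=qp$, we can write
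\begin{equation}\label{gsplit}
g=2\kappa_1+2\lambda_5-1+\kappa_2+\lambda_4+h+f,
\end{equation}
where $f\ge0$ is the sum $\sum_{s<s'}\kappa_s\lambda_{s'}$ with $\kappa_1$ and $\lambda_5$ each lowered by one.

Since $h\ge\max\{q,\,r+p-1\}\ge(n-1)/2$, we get $g\ge(n+5)/2$. If $p\le r$, then $t(p)\le rp\le h$ and $qp\le(q^2+p^2)/2\le3h/2$. Hence
\[
m\le\kappa_1+\kappa_2+\kappa_3+qp+t(p)\le 7g/2 .
\]
Exchanging $r$ with $p$, and $\kappa_s$ with $\lambda_{6-s}$, preserves $g$ and replaces $m$ by $N-m$. So $N-m\le7g/2$ if $r\le p$. This proves the lower bound.

For the upper bound take $p=q=1$ and $r=n-2$. Start from $\kappa=(1,0,1,0,0)$, and raise $\kappa_4,\kappa_3,\kappa_2,\kappa_1$ in this order, each as far as allowed, until the sum is $m$. Then $h=n-2$ and $f=\kappa_1-1+\kappa_2+\lambda_4$. So \eqref{gsplit} gives
\[
g=3\kappa_1+2\kappa_2+2\lambda_4+n-2\le n+3m .
\]
The symmetry above gives the bound $n+3(N-m)$.
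\end{proof}

\section{Discussion}

We first explain how the Pataki inequalities fit into our formula.

\begin{Remark}
Take a single block of order $n$, and $d=1$, with $|I_1|=r$ and $|I_2|=p$. Theorem \ref{main} gives
\[
\gamma=1+(t(p)-m)_++(m-N+t(r))_+ .
\]
So the family is a hypersurface exactly when $t(p)\le m\le N-t(r)$, and these are the Pataki inequalities. The price table extends them to every scheme, and measures the cost of violating them. At the other extreme, if all blocks have order one, then every $F_i$ is empty. We recover the fact that linear systems need at most one step.
\end{Remark}

Next we interpret codimension for families of instances.

\begin{Remark}
Consider a semialgebraic family of data with $e$ parameters, and add the same random perturbation, with a density, to all of its members. A dimension count shows that the perturbed family almost surely misses any given semialgebraic set of codimension larger than $e$. Thus, among members with independent equations, nine parameters almost surely produce no singularity degree above three. Among members with independent $A_i$, fewer than $(n+5)/2$ parameters almost surely produce no finite positive gap.

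These statements concern unstructured perturbations. Relaxations of combinatorial or polynomial problems have special data, and may lie entirely inside one of our families.
\end{Remark}

The cubic growth persists when the right hand side is chosen by an adversary.

\begin{Remark}
Let $d\ge3$. The independent tuples $(A_1,\dots,A_m)$ for which \emph{some} $b$ makes \eqref{p} feasible with singularity degree $d$ have codimension at least $c(d-2)$.

To see this, apply Lemma \ref{wit} to the homogenized system. Subtract multiples of $X_d$ from $X_1,\dots,X_{d-1}$ to make their $x_0$ entries zero, and then delete the index $0$. The resulting matrices are orthogonal to the $A_i$. Together with $Y_1,\dots,Y_{d-2}$, they show that the span of the $A_i$ has an admissible profile for the partition $(I_1,\dots,I_{d-2},J_{d-1}\setminus\{0\})$.

This profile depends only on the flag of the partition, since a rotation that preserves the flag preserves each $\cS_s$. Letting the flag vary, we see that the right side of \eqref{codim} is a lower bound on the codimension. By \eqref{lower}, it is at least $c(d-2)$. In particular, for generic $A_i$ every feasible right hand side gives singularity degree at most two.
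\end{Remark}

Finally, we comment on test instances.

\begin{Remark}
The algorithm in Figure \ref{fig} solves no SDP, and it can be run over the rationals. By Lemmas \ref{cert} and \ref{dict}, its outputs have exactly the prescribed singularity degree, or infeasibility index. If $I_2,\dots,I_d$ are singletons, then the blocks $X_i[I_{i+1}]$ in Lemma \ref{wit} are already pd. In that case the algorithm generates \emph{every} system with scheme $\sigma$.
\end{Remark}

\section{Conclusion}

Elementary reformulations divide semidefinite systems with independent equations into finitely many families. We determined which of the singular families are nonempty, proved that these are irreducible, and computed their dimensions. A similar count gave the dimension of the set of SDPs with a finite positive duality gap.

The pathologies turn out to differ widely in how rare they are. Weak infeasibility takes two coincidences, whatever the size of the problem. Singularity degree $d$ takes at least about $d^3/8$. A finite positive gap takes on the order of $n^2$ when $m/N$ stays away from $0$ and $1$.

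We have not determined which families lie in the closure of which others, nor their algebraic degrees. Answers would extend the results of \cite{NRS,JS} to facial reduction of any length.

\begin{thebibliography}{99}
\small
\bibitem{AHO} F. Alizadeh, J.-P. Haeberly, and M. Overton. Complementarity and nondegeneracy in semidefinite programming. \emph{Math. Program.} 77, 1997.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BW81} J. Borwein and H. Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.} 83, 1981.
\bibitem{DJS} M. D\"ur, B. Jargalsaikhan, and G. Still. Genericity results in linear conic programming: a tour d'horizon. \emph{Math. Oper. Res.} 42, 2017.
\bibitem{Fulton} W. Fulton. \emph{Young Tableaux}. Cambridge University Press, 1997.
\bibitem{Hu} H. Hu. Sharp singularity-degree bounds for equality-generated SDP-RLT relaxations of binary programs. arXiv:2608.29945, 2026.
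\bibitem{JS} Y. Jiang and B. Sturmfels. Bad projections of the PSD cone. \emph{Collect. Math.} 72, 2021.
\bibitem{LP15} M. Liu and G. Pataki. Exact duality in semidefinite programming based on elementary reformulations. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{LP18} M. Liu and G. Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. \emph{Math. Program.} 167, 2018.
\bibitem{LMT} B. Louren\c{c}o, M. Muramatsu, and T. Tsuchiya. A structural geometrical analysis of weakly infeasible SDPs. \emph{J. Oper. Res. Soc. Japan} 59, 2016.
\bibitem{NRS} J. Nie, K. Ranestad, and B. Sturmfels. The algebraic degree of semidefinite programming. \emph{Math. Program.} 122, 2010.
\bibitem{Pat98} G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.} 23, 1998.
\bibitem{Pat18} G. Pataki. On positive duality gaps in semidefinite programming. arXiv:1812.11796, 2018.
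\bibitem{Pat26} G. Pataki. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942, 2026.
\bibitem{PTou} G. Pataki and A. Touzov. An echelon form of weakly infeasible semidefinite programs and bad projections of the psd cone. \emph{Found. Comput. Math.}, 2022.
\bibitem{PTun} G. Pataki and L. Tun\c{c}el. On the generic properties of convex optimization problems in conic form. \emph{Math. Program.} 89, 2001.
\bibitem{SWW} S. Sremac, H. Woerdeman, and H. Wolkowicz. Error bounds and singularity degree in semidefinite programming. arXiv:1908.04357, 2019.
\bibitem{Sturm} J. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.} 10, 2000.
\end{thebibliography}

\end{document}
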